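# Universally optimal designs for selecting the best treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs for total effects are intended for experiments that end with the choice of one treatment, but they are derived from estimation criteria. We study the choice itself. We consider any normal linear model with known error covariance, and any class of fixed designs containing one whose information matrix is completely symmetric with maximal trace. For every number $t$ of treatments, this design, followed by selection of the largest estimate, minimises the worst-case expected regret over all designs in the class and all selection rules. It also maximises the worst-case probability of correct selection in Bechhofer's problem, provided that either $t$ exceeds an absolute constant or this probability exceeds an absolute constant less than 1. The first result is deduced from Mulgund's recent proof of the weak simplex conjecture. The second needs a new extremal theorem: for all sufficiently large $t$ and every signal-to-noise ratio, the regular simplex uniquely minimises the maximal error probability among $t$ signals of given average energy in Gaussian noise. We apply the results to cross-over designs under the full interaction model.

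## 1. Introduction

A cross-over trial is often run so that one of $t$ treatments can be chosen for continued use. Bailey and Druilhet (2004, 2014) point out that the parameters of interest are then the total effects. In the second paper they allow arbitrary interaction between each treatment and its predecessor. Extending the method of Kushner (1997), they find designs whose information matrix for total effects is completely symmetric and has maximal trace. Kong, Yuan and Zheng (2021) study total effects under additive models.

By Kiefer (1975), a design with these two properties is optimal for every concave, monotone and symmetric function of the information matrix. This settles the usual questions about estimation. It leaves open whether the design is best for making the choice that motivated the experiment.

There are two classical ways to judge a choice. Somerville (1954) uses the worst-case expected *regret*, where regret is the difference between the effects of the best treatment and the selected one. Bechhofer (1954) uses the worst-case probability of correct selection when the best treatment leads by at least $\delta$. For equally replicated independent samples, Bahadur (1950) and Hall (1959) establish optimality properties of the rule that selects the largest mean.

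Less is known about the design. Bechhofer, Hayter and Tamhane (1991) study allocation to independent normal populations when that rule is used. Manski and Tetenov (2015) show that equal allocation minimises certain upper bounds on regret. Joo (2025) studies minimax regret rules for multi-arm trials. In a block or cross-over design the estimates are correlated, and the design determines the correlations. We know of no earlier result giving an exactly optimal design for either criterion when the competitors have arbitrary information matrices.

In this paper we prove the following, for normal errors with known covariance and designs fixed in advance. Suppose that a class of designs contains a design $d^*$ with Kiefer's two properties.

1. For every $t\ge2$, the design $d^*$ minimises the worst-case expected regret. The same holds for the $q$th power of regret when $0<q\le2$ (Theorem 4).
2. There are absolute constants $t_0$ and $P_0<1$ such that $d^*$ maximises the worst-case probability of correct selection whenever $t\ge t_0$ or this probability is at least $P_0$ under $d^*$. For $t\ge t_0$, it is also minimax for every regular loss, as defined in Section 2 (Theorem 10).

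Competing designs may use any selection rule. In each case, a design does as well as $d^*$ only if it has the same information matrix. We do not evaluate $t_0$ and $P_0$, and Bechhofer's criterion remains open when $3\le t<t_0$ and the probability is below $P_0$.

The proofs regard the information matrix as the Gram matrix of $t$ signals in Gaussian noise. For signals of equal energy, Mulgund (2026) shows that the regular simplex minimises the average error probability. This was the weak simplex conjecture. A bound on the trace, however, controls only the average energy, and under that constraint the statement is false (Steiner, 1994).

For regret, the difficulty can be removed by rescaling each alternative. For correct selection it cannot, because the lead must be at least $\delta$. Most of the paper is therefore devoted to showing that the simplex is optimal under an average energy constraint for the *maximal* error probability, once the number of signals or their energy is large enough (Theorem 9).

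## 2. The designs and the model

For each design $d$ in a class $\mathcal D$, assume that
$$Y=X_d\phi+N_d\omega+\varepsilon,\qquad \varepsilon\sim N(0,I). \tag{1}$$
Here $\phi\in\mathbb R^t$, with $t\ge2$, contains the effects of interest, and $\omega$ is an unrestricted nuisance parameter. Any known nonsingular error covariance reduces to this case by a linear transformation.

Let $W_d$ be the projection of $X_d$ onto the orthogonal complement of the column space of $N_d$. The information matrix is $C_d=W_d'W_d$. As usual in comparative experiments, we assume that its row sums are zero. Write $J_t$ for the all-ones matrix, and put
$$Q_t=I_t-t^{-1}J_t,\qquad r_d=\frac{\operatorname{tr}C_d}{t-1}.$$
Thus $C_d$ is completely symmetric when $C_d=r_dQ_t$. We say that $d^*$ *satisfies Kiefer's conditions* if $C_{d^*}=r^*Q_t$, where $r^*=\max_{d\in\mathcal D}r_d>0$.

Our leading example is the full interaction model
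$$y_{ij}=\beta_i+\xi_{d(i,j),\,d(i,j-1)}+\varepsilon_{ij} \tag{2}$$
for $n$ subjects and $k$ periods. Subject $i$ receives treatment $d(i,j)$ in period $j$, and $d(i,0)=0$. The total effects are $\phi_u=\xi_{uu}$. All other parameters, including any period effects, belong to $\omega$.

A *rule* selects a treatment $U$ on the basis of $Y$, possibly at random. Its regret is $\max_u\phi_u-\phi_U$. The *natural rule* selects the largest coordinate of the least-squares estimate of $Q_t\phi$.

A loss $\ell$ is *regular* if it is continuous and nondecreasing on $[0,\infty)$, satisfies $\ell(0)=0$, and is positive, differentiable and log-concave on $(0,\infty)$. Examples are $x^q$ for $q>0$, $e^x-1$ and $1-e^{-x}$. The two criteria are
$$R_\ell(d)=\inf_{\text{rules}}\ \sup_{\phi,\omega}\ \mathbb E\,\ell\big(\max_u\phi_u-\phi_U\big)$$
and
$$\Pi_\delta(d)=\sup_{\text{rules}}\ \inf_{\phi\in\Theta_\delta,\ \omega}\ \mathbb P\big(\phi_U=\max_u\phi_u\big).$$
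Here $\delta>0$, and $\Theta_\delta$ consists of the vectors in which one coordinate exceeds all the others by at least $\delta$. We write $R_q$ for $R_\ell$ when $\ell(x)=x^q$.

## 3. Information matrices and selection

### 3.1. Signals

Let $f$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. The letter $Z$ denotes a standard normal variable or vector.

Given vectors $s_1,\dots,s_t$, called *signals*, suppose that we observe $s_i+Z$ and must identify $i$. For a given rule, let $P_i$ be the probability of success when the signal is $s_i$. The attainable vectors $(P_i)$ depend only on the Gram matrix. Appending coordinates to the signals cannot make the problem harder, since a rule may ignore them.

The signals form a *regular simplex* if their Gram matrix is $\lambda^2Q_t$ for some $\lambda>0$. In that case the nearest-signal rule maximises $\sum_iP_i$, and gives every $P_i$ the value
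$$P_t(\lambda)=\mathbb E\,\Phi(Z+\lambda)^{t-1}.$$
This function is strictly increasing in $\lambda$ and decreasing in $t$. If $M$ is the maximum of $t$ independent standard normal variables, then
$$\mathbb Ee^{\lambda M}=te^{\lambda^2/2}P_t(\lambda). \tag{3}$$

In model (1), for each $\phi$ we can choose $\omega$ so that $\mathbb EY=W_d\phi$. Let $e_u$ be the $u$th coordinate vector. The configurations $\phi=\delta_ue_u$, with $\delta_u>0$, then give the signals $s_u=\delta_uW_de_u$. A wrong identification under the $u$th configuration has regret $\delta_u$.

### 3.2. Gaussian inequalities

We use two known results.

**Proposition 1** (Mulgund, 2026, Corollary 2.6 and Lemma 4.1).

(i) *If $t$ signals in $\mathbb R^{t-1}$ all have squared length $(t-1)\lambda^2/t>0$, then $\sup_{\rm rules}t^{-1}\sum_iP_i\le P_t(\lambda)$. Equality holds only for a regular simplex.*

(ii) *Let $X$ be a centred normal vector whose coordinates have variance 1. Let the functions $g_i$ be bounded, nonnegative and log-concave, with $\mathbb Eg_i(Z)>0$ and $\mathbb E\,Zg_i(Z)=0$. Then $\mathbb E\prod_ig_i(X_i)\ge\prod_i\mathbb Eg_i(Z)$.*

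Mulgund gives a direct proof of (ii) and identifies it as a special case of a theorem of Milman, Nakamura and Tsuji; see also Nakamura and Tsuji (2025).

Put $h=f/\Phi$ and $m(c)=c+h(c)$. Then $h'=-hm$. Moreover, $m(c)$ and $m'(c)$ are the mean and variance of $c-Z$ given $Z\le c$, so $m$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Following Mulgund, up to sign, define
$$\psi(m(c))=-\log\Phi(c)-\tfrac12h(c)^2. \tag{4}$$
Differentiation gives
$$\psi'(m(c))=-h(c),\qquad \psi''(m(c))=\frac{h(c)m(c)}{m'(c)}. \tag{5}$$
Thus $\psi$ is convex and decreases from $\infty$ to $0$ on $(0,\infty)$. Set $\psi(u)=\infty$ for $u\le0$, and $\psi(\infty)=0$.

The next lemma is Mulgund's tilting argument, carried out with unequal variances and thresholds.

**Lemma 2.** *Let $(Y_i)$ be a centred normal vector with covariance matrix $S$ and variances $\sigma_i^2$. Suppose that $S-\tau J$ is nonnegative definite, where $\tau>0$. For all real $y_i$ and $\beta$,*
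$$\mathbb P(Y_i\le y_i\text{ for all }i)\ge\exp\Big\{-\sum_i\psi\Big(\frac{y_i+\beta}{\sigma_i}\Big)-\frac{\beta^2}{2\tau}\Big\}.$$

*Proof.* Write $Y_i/\sigma_i=X_i=v_i'Z$, where $v_i$ is a unit vector with first coordinate $\sqrt\tau/\sigma_i$. Put
$$\Psi(z)=\sum_i\psi(y_i/\sigma_i+v_i'z)+\tfrac12|z|^2.$$
The claimed bound is $e^{-\Psi(z_0)}$ with $z_0=(\beta/\sqrt\tau,0,\dots,0)'$, so we may assume that $\Psi(z_0)<\infty$. Then $\Psi$ attains its minimum at a point $z$ of the open set where it is finite.

Define $c_i$ by $m(c_i)=y_i/\sigma_i+v_i'z$. Stationarity and (5) give $z=\sum_ih(c_i)v_i$. Put $g_i(x)=e^{h(c_i)x}\mathbf 1\{x\le m(c_i)\}$. Completing the square shows that
$$\mathbb E\,Zg_i(Z)=0,\qquad \mathbb Eg_i(Z)=e^{-\psi(m(c_i))}.$$
Translate $Z$ by $z$ and apply Proposition 1(ii). This gives
$$\mathbb P(Y_i\le y_i\text{ for all }i)=e^{-|z|^2/2}\,\mathbb E\prod_ig_i(X_i)\ge e^{-\Psi(z)}\ge e^{-\Psi(z_0)}.\qquad\square$$

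### 3.3. Completely symmetric information matrices

For a completely symmetric matrix, both criteria can be evaluated exactly. The least favourable configuration below goes back to Bechhofer (1954) for correct selection and to Somerville (1954) for linear loss.

**Lemma 3.** *If $C_d=rQ_t$ with $r>0$, and $\ell$ is regular, then*
$$\Pi_\delta(d)=P_t(\delta\sqrt r),\qquad R_\ell(d)=\max_{x>0}\ \ell(x)\{1-P_t(x\sqrt r)\}.$$
*The natural rule attains both values.*

*Proof.* The configurations $xe_u$ give a regular simplex, so no rule does better than the stated values. It remains to bound the risk of the natural rule. By rescaling we may take $r=1$. Let treatment 1 be best, and put $\Delta_j=\phi_1-\phi_j$. The natural rule is distributed as the index maximising $Z_j-\Delta_j$, with the $Z_j$ independent. The assertion about $\Pi_\delta$ follows by monotonicity.

Let $\pi_j$ be the probability of selecting $j$, and put $\ell_j=\ell(\Delta_j)$. For $j\ne1$ we have $\pi_j\le\bar\Phi(\Delta_j/\sqrt2)$, while $\ell$ grows at most exponentially. Hence the risk $\sum_j\ell_j\pi_j$ extends continuously to $[0,\infty]^{t-1}$ and has a maximiser there.

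At a maximiser, no $\Delta_j$ with $j\ne1$ is zero, since increasing it would increase the risk. Discard the treatments with $\Delta_j=\infty$. For the remaining ones, put
$$h_j(x)=h(x+\Delta_j),\qquad H(x)=\prod_j\Phi(x+\Delta_j).$$
Then $\pi_j=\int h_jH$, and $\partial\pi_i/\partial\Delta_j=\int h_ih_jH$ for $i\ne j$. Let $\mathbb E_j$ denote expectation under the density $h_jH/\pi_j$. Stationarity in $\Delta_j$ gives
$$(\log\ell)'(\Delta_j)=\mathbb E_jB_j,\qquad B_j=\sum_i(1-\ell_i/\ell_j)h_i.$$

Suppose that $\Delta_j$ is the largest remaining gap and that $0<\Delta_l<\Delta_j$. Then $B_j$ is strictly decreasing and $B_j\ge B_l$. The ratio $h_j/h_l$ is also strictly decreasing, because $(\log h)'=-m$. Therefore
$$\mathbb E_jB_j>\mathbb E_lB_j\ge\mathbb E_lB_l,$$
which contradicts the concavity of $\log\ell$.

Thus the remaining nonzero gaps have a common value $x$. If $t'$ treatments remain, the risk is $\ell(x)\{1-P_{t'}(x)\}\le\ell(x)\{1-P_t(x)\}$. $\square$

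## 4. Optimal designs for expected regret

Put $\rho_{t,q}=\max_{\lambda>0}\lambda^q\{1-P_t(\lambda)\}$.

**Theorem 4.** *Let $t\ge2$ and $0<q\le2$. Let $d$ be a design for model (1) with $r_d>0$, and put $r_{du}=t(C_d)_{uu}/(t-1)$. Then*
$$R_q(d)\ \ge\ \frac{\rho_{t,q}}{t^{-1}\sum_ur_{du}^{q/2}}\ \ge\ \frac{\rho_{t,q}}{r_d^{q/2}}. \tag{6}$$
*The two ends are equal if and only if $C_d$ is completely symmetric. Consequently, if $d^*$ satisfies Kiefer's conditions, then $R_q(d)\ge R_q(d^*)$ for all $d\in\mathcal D$, with equality only if $C_d=C_{d^*}$.*

*Proof.* The second inequality follows from concavity, since the mean of the $r_{du}$ is $r_d$.

If some $r_{du}$ is zero, then $W_de_u=0$. The configurations $xe_u$ and $-xe_u$ cannot be distinguished, so every rule has risk at least $x^q/2$ under one of them. Hence $R_q(d)=\infty$. This also covers designs with $r_d=0$.

Otherwise, let $\lambda$ attain $\rho_{t,q}$ and put $\delta_u=\lambda/\sqrt{r_{du}}$. The signals $s_u=\delta_uW_de_u$ span at most $t-1$ dimensions, and all have squared length $(t-1)\lambda^2/t$. A rule with maximal risk $R$ satisfies $\delta_u^q(1-P_u)\le R$ for each $u$. By Proposition 1(i),
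$$R\sum_u\delta_u^{-q}\ \ge\ \sum_u(1-P_u)\ \ge\ t\{1-P_t(\lambda)\}.$$
This is the first inequality in (6).

Equality forces the $s_u$ to form a regular simplex. The only linear relation among them is then $\sum_us_u=0$, up to a scalar. But the zero row sums of $C_d$ give $\sum_us_u/\delta_u=0$. Hence the $\delta_u$ are equal and $C_d$ is completely symmetric. The converse follows from Lemma 3. $\square$

## 5. Optimal designs for correct selection

The proof of Theorem 4 gives a smaller lead to treatments that carry more information. In $\Theta_\delta$ this is not allowed. We keep the leads equal and vary the prior probabilities instead.

Call a pair $(t,\lambda)$ *good* if it has the following property. Whenever
$$\sum_is_i=0,\qquad \sum_i|s_i|^2=(t-1)\lambda^2, \tag{7}$$
and the signals do not form a regular simplex, there is a probability vector $\pi$ such that
$$\sup_{\text{rules}}\sum_i\pi_iP_i<P_t(\lambda).$$
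We treat three ranges of $\lambda$, with a different prior in each. Throughout, $K$ denotes a positive absolute constant whose value may change from line to line.

### 5.1. Strong signals

**Proposition 5.** *There is an absolute constant $A$ such that $(t,\lambda)$ is good whenever $t\ge2$ and $\lambda^2\ge A\log t$. In this range the uniform prior may be used.*

*Proof.* Write $|s_i-s_j|^2=2\lambda^2+z_{ij}$ for $i\ne j$, and $\|z\|=\max|z_{ij}|$. By (7), $\sum z_{ij}=0$. Let $\mathcal E(z)$ be the sum of the error probabilities of the nearest-signal rule, which is the Bayes rule for the uniform prior. We suppose that $\mathcal E(z)\le\mathcal E(0)$ and show that $z=0$. The constant $A$ is increased as needed.

Put $g(x)=\bar\Phi(\sqrt{2\lambda^2+x}/2)$, so that $g(0)\ge e^{-0.26\lambda^2}$. The error probabilities for signals $i$ and $j$ add to at least $2g(z_{ij})$, whereas $\mathcal E(0)\le t^2g(0)$. Since $g(x)e^{x/8}$ is decreasing, it follows that $z_{ij}\ge-16\log t$. All squared distances are therefore at least $1.9\lambda^2$.

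When the signal is $s_i$, let $N_i$ count the signals that are closer to the observation than $s_i$ is. Then
$$\mathcal E(z)=\sum_{i\ne j}g(z_{ij})-\mathcal R(z),\qquad \mathcal R(z)=\sum_i\mathbb E(N_i-1)_+.$$
Suppose that $s_j$ and $s_l$ are both closer. Project the observation onto a plane containing the three signals, obtaining a point $y$. Then $|y-s_i|^2$ is at least the mean of the squared distances from $y$ to the three signals, and this mean is at least $1.9\lambda^2/3$. The $\chi^2_2$ tail gives
$$\mathbb P(N_i\ge2)\le t^2e^{-0.31\lambda^2}. \tag{8}$$

Direct differentiation shows that $g''\ge g/64$. Hence
$$g(x)\ge g(0)+g'(0)x+K^{-1}g(0)\min(x^2,1).$$
Summing over pairs, and using $\mathcal E(z)\le\mathcal E(0)$, we obtain
$$K^{-1}e^{-0.26\lambda^2}\min(\|z\|^2,1)\le\mathcal R(z)-\mathcal R(0). \tag{9}$$
By (8), the right side is at most $t^4e^{-0.31\lambda^2}$. Thus $\|z\|\le1/t$.

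Now consider $\tau z$ for $0\le\tau\le1$. This corresponds to a convex combination of two Gram matrices, and (8) remains valid. Under signal $i$, the $t-1$ log-likelihood ratios against $i$ are jointly normal, and $N_i$ counts the positive ones. Their means and covariances are
$$-\lambda^2-\tfrac12\tau z_{ij}\qquad\text{and}\qquad\lambda^2(I+J)_{jl}+\tfrac12\tau(z_{ij}+z_{il}-z_{jl}),$$
where $z_{jj}=0$. The covariance matrix is at least $I$. The $\tau$-derivatives of the mean vector and the covariance matrix have norm at most $2t\|z\|$.

If $q_\tau$ is the joint density and $w$ is its standardised argument, it follows that
$$|\partial_\tau^2q_\tau|\le Kt^2\|z\|^2(t+|w|^2)^2q_\tau.$$
Hölder's inequality with exponents $10$ and $10/9$, together with (8), gives
$$|\partial_\tau^2\mathcal R(\tau z)|\le Kt^8e^{-0.27\lambda^2}\|z\|^2.$$
The function $\mathcal R$ is smooth near $0$ and invariant under relabelling, so its partial derivatives at $0$ are all equal. Since $\sum z_{ij}=0$, the first derivative in $\tau$ vanishes at $\tau=0$. The right side of (9) is therefore at most $Kt^8e^{-0.27\lambda^2}\|z\|^2$. For large $A$ this forces $z=0$. $\square$

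### 5.2. A bound that separates the treatments

Fix $t$ and $\lambda$, and write
$$P=P_t(\lambda),\qquad p=e^{\lambda^2/2},\qquad G(c)=\Phi(c)^t.$$
For $\sigma>0$ and $a\in(-\infty,\infty]$, put $T(u)=(\lambda u+a)/\sigma$ and define
$$D(\sigma,a)=\lambda\int e^{\lambda c}G(c)\min\big\{\psi(T(m(c)))-\psi(m(c)),\ 1+t\psi(m(c))\big\}\,dc,$$
$$V(\sigma,a)=D(\sigma,a)-P\,(e^{\sigma^2/2-a}-p).$$
Note that $V(\lambda,0)=0$. The next lemma replaces the optimisation over Gram matrices by an inequality in one variable.

**Lemma 6.** *Suppose that there is a real number $\kappa$ with the following property. For every $\sigma>0$ other than $\lambda$, there are $\tilde\sigma\ge\sigma$ and $a\in(-\infty,\infty]$ such that*
$$V(\tilde\sigma,a)<\kappa(\sigma^2-\lambda^2). \tag{10}$$
*Then $(t,\lambda)$ is good.*

*Proof.* Given signals satisfying (7), put $\sigma_i^2=|s_i|^2+\lambda^2/t$. Then $\sum_i\sigma_i^2=t\lambda^2$. If every $\sigma_i$ equals $\lambda$, Proposition 1(i) applies. Otherwise choose $(\tilde\sigma_i,a_i)$ from (10), taking $(\lambda,0)$ when $\sigma_i=\lambda$.

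Append to every signal a common coordinate equal to $\lambda/\sqrt t$. Then append a separate coordinate for each signal, to raise its length to $\tilde\sigma_i$. Call the resulting vectors $\tilde s_i$, and put
$$Y_i=\tilde s_i'Z,\qquad p_i=e^{\tilde\sigma_i^2/2-a_i}.$$
The likelihood ratio of $\tilde s_i$ against zero is $e^{Y_i-\tilde\sigma_i^2/2}$. Hence every rule satisfies
$$\sum_ip_iP_i\le\mathbb E\max_ie^{Y_i-a_i}=\lambda\int e^{\lambda c}\{1-\tilde G(c)\}\,dc,$$
where $\tilde G(c)=\mathbb P(Y_i\le\lambda c+a_i\text{ for all }i)$.

Apply Lemma 2 to the indices with $a_i<\infty$, taking $\tau=\lambda^2/t$ and $\beta=\lambda h(c)$. By (4),
$$\tilde G(c)\ge G(c)e^{-\sum_ib_i},\qquad b_i=\psi\Big(\frac{\lambda m(c)+a_i}{\tilde\sigma_i}\Big)-\psi(m(c)),$$
where the sum is over all $t$ indices. Each $b_i$ is at least $-\psi(m(c))$, so
$$1-e^{-\sum_ib_i}\le\min\Big(1,\sum_ib_i\Big)\le\sum_i\min\{b_i,\ 1+t\psi(m(c))\}.$$
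By (3), $\lambda\int e^{\lambda c}(1-G)\,dc=tpP$. Therefore
$$\sup_{\text{rules}}\sum_ip_i(P_i-P)\le\sum_iV(\tilde\sigma_i,a_i)<\kappa\sum_i(\sigma_i^2-\lambda^2)=0.$$
In particular, the $p_i$ are not all zero. Normalising them gives the required prior. $\square$

We record some estimates for use in verifying (10). For $u\ge1$, equation (5) and the relation $m(c)-c=h(c)$ give
$$|\psi^{(j)}(u)-\bar\Phi^{(j)}(u)|\le Ku^2f(u)^2\qquad(j=0,1,2), \tag{11}$$
$$\psi(u)\asymp f(u)/u,\qquad-\psi'(u)\asymp f(u),\qquad\psi''(u)\asymp uf(u). \tag{12}$$
Here $\asymp$ means that the ratio lies between two positive absolute constants.

As $c\to-\infty$, the conditional law of $|c|(c-Z)$ given $Z\le c$ tends to the standard exponential law, with convergence of moments. So $m(c)\sim|c|^{-1}$ and $m'(c)\sim c^{-2}$. Consequently, for all $u>0$ and all real $c$,
$$\psi''(u)\le K/u^2,\qquad\psi(u)+|\psi'(u)|\le K/u,\qquad1/m(c)\le K(1+|c|).$$
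With $u=m(c)$, these imply that, for every real $s$,
$$\min\{\psi(u+s)-\psi(u),\ 1+t\psi(u)\}\le-h(c)s+Kt(1+|c|)^3s^2. \tag{13}$$
For $s\ge-u/2$ this is Taylor's theorem. For $s<-u/2$, use the second term of the minimum and $1<4s^2/u^2$.

Finally, define $L$ by $t\bar\Phi(L)=1$, and put $c_0=0.9L$. As $t\to\infty$, we have $L^2\sim2\log t$, $tf(L)\sim L$ and $\bar\Phi(c_0)=t^{-0.81+o(1)}$. For large $t$ and $c\le c_0$, it follows that $G(c)\le\exp(-t^{0.1})\Phi(c)$. Thus, for any fixed $j$ and $N$,
$$\int_{-\infty}^{c_0}e^{\lambda c}G(c)(1+|c|)^j\,dc=O(t^{-N}), \tag{14}$$
uniformly for $0<\lambda\le\sqrt{A\log t}$. We may assume that $A\ge4$, so that this range includes $(0,L]$.

### 5.3. Weak signals

**Lemma 7.** *There is an absolute constant $b_0\ge1$ such that, for all sufficiently large $t$, the pair $(t,\lambda)$ is good whenever $0<\lambda\le L-b_0$.*

*Proof.* Put $b=L-\lambda$. The constants $K$ in this proof do not depend on $b_0$. Let $\mu$ be the probability measure with density $e^{\lambda c}G(c)h(c)/\Omega$, where $\Omega=\mathbb Ee^{\lambda M}/t\ge1/t$. Put
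$$\theta=\int m\,d\mu,\qquad u=m(c),\qquad\zeta=u-\theta.$$

*Step 1: concentration of $\mu$.* Under $\mu$, the variable $z=c-L$ has density proportional to
$$\Phi(L+z)^{t-1}e^{-bz-z^2/2}.$$
The first factor is at least $1/e$ for $z\ge0$, so this expression has integral at least $1/(Kb)$. The function $(t-1)\log\Phi$ is negative and concave, with slope $(e+o(1))L$ at $L-1/L$. Hence $\Phi(L+z)^{t-1}\le e^{2+2Lz}$. Since $b\le L$, the density of $z$ is at most
$$Kb\,e^{-b|z|-z^2/2}.$$

We have $h(c)\le2f(c_0)$ for $c\ge c_0$, and (14) controls the range $c<c_0$. Therefore $|\theta-L|\le K/b$, and $|\zeta|\le|z|+K/b$ for $c\ge c_0$. If $b_0$ is large enough, it follows that
$$\int_{c\ge c_0}w(\zeta)\,d\mu\le K/b^2,\qquad\text{where }w(\zeta)=\zeta^2e^{\zeta^2/2+|\zeta|}. \tag{15}$$

*Step 2: the prior.* Write $\sigma=\lambda(1+x)$ with $x>-1$. Take
$$\tilde\sigma=\sigma,\qquad a=\frac{\theta(\sigma^2-\lambda^2)}{2\lambda}.$$
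The weight $e^{\sigma^2/2-a}$ is convex in $\sigma^2$, so it lies above its tangent at $\lambda^2$. To obtain (10), it is therefore enough to show that $D(\sigma,a)<0$ for $x\ne0$.

For this choice of $a$,
$$s:=T(u)-u=\frac{\theta x^2/2-\zeta x}{1+x},\qquad\int s\,d\mu=\frac{\theta x^2}{2(1+x)}. \tag{16}$$
For $c\ge c_0$ we have $u\ge0.8\theta$. The arithmetic–geometric mean inequality then gives
$$T(u)=\frac{u-\theta/2}{1+x}+\frac{\theta(1+x)}2\ge\sqrt{u^2-\zeta^2}\ge\frac\theta2. \tag{17}$$
Let $\alpha\in(0,1/4)$ be a small absolute constant, to be chosen next.

*Step 3: the case $0<|x|\le\alpha/\theta$.* Here $|s|\le2|x|(\alpha+|\zeta|)$. Let $c\ge c_0$. Every point between $u$ and $u+s$ lies in $[\sqrt{u^2-\zeta^2},\,2u]$. By (12), the value of $\psi''$ at such a point is at most $K\theta(1+|\zeta|)e^{\zeta^2/2}h(c)$. Hence
$$\psi(u+s)-\psi(u)\le h(c)\big[-s+K\theta x^2\{\alpha^2+w(\zeta)\}\big].$$
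For $c<c_0$, use (13) and (14). Integrating, and using (15) and (16), we obtain
$$\frac{D(\sigma,a)}{\lambda\Omega}\le\theta x^2\Big\{-\frac14+K\alpha^2+\frac K{b^2}+o(1)\Big\}.$$
Fix $\alpha$ so that $K\alpha^2\le1/8$. The bound is then negative when $b_0$ and $t$ are large.

*Step 4: the case $|x|>\alpha/\theta$.* Let $c\ge c_0$. If $|\zeta|\le\alpha/4$, then
$$s\ge\frac{\theta x^2}{4(1+x)}\ge\frac{\alpha^2}{8\theta},$$
and (12) gives $\psi(u+s)-\psi(u)\le-\alpha^2h(c)/(K\theta)$. By (14) and (15), these values of $c$ have $\mu$-measure at least $1/2$ when $b_0$ and $t$ are large.

If $|\zeta|>\alpha/4$, then (12) and (17) give
$$\psi(u+s)\le\frac{Kh(c)e^{\zeta^2/2}}\theta\le\frac{Kh(c)w(\zeta)}{\alpha^2\theta}.$$
For $c<c_0$, use the truncation in $D$ and (14). Altogether,
$$\frac{\theta D(\sigma,a)}{\lambda\Omega}\le-\frac{\alpha^2}K+\frac K{\alpha^2b^2}+o(1).$$
This too is negative when $b_0$ and $t$ are large. Lemma 6 completes the proof. $\square$

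### 5.4. Intermediate signals

In the remaining range, $1-P$ may be as small as a negative power of $t$. Our approximations must therefore be accurate relative to the error probability.

**Lemma 8.** *For all sufficiently large $t$, the pair $(t,\lambda)$ is good whenever $L-b_0\le\lambda\le\sqrt{A\log t}$.*

*Proof.* Constants may now depend on $A$ and $b_0$, which have been fixed. Note that $\lambda\asymp L$. Let $Z$ be independent of $M$, and define
$$\chi(w)=\mathbb E\min\{1,e^{\lambda(M-\lambda-w)}\},\qquad B=\mathbb E\chi(Z),\qquad\gamma=1-\frac{1-P}B.$$
Let $\nu$ be the probability measure with density $\chi f/B$. Denote its mean by $-y$ and its variance by $v$, and put $\theta=\lambda-y$.

*Step 1: bounds on these quantities.* We claim that
$$v\le1,\qquad L-K\le\theta\le\lambda,\qquad\frac1{K\lambda}\le\gamma\le1. \tag{18}$$
The density of $M$ is log-concave, so $\chi$ is log-concave (Prékopa, 1973). The variance inequality of Brascamp and Lieb (1976) gives $v\le1$. Since $\chi$ is decreasing, $y\ge0$.

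Put $w_0=L-\lambda\le b_0$. For $w\le w_0$, we have $1\ge\chi(w)\ge\mathbb P(M\ge L)\ge1/2$. Hence
$$\int(w_0-w)_+\,d\nu\le2m(w_0)\le2m(b_0),$$
which gives the lower bound on $\theta$.

Let $H$ be the distribution function of $Z-M+L$. It is log-concave. It converges to $\Phi$, because $M-L\to0$ in probability. Therefore
$$\log\frac{H(w_0+1/\lambda)}{H(w_0)}\ge\frac1\lambda\log\frac{H(b_0+1)}{H(b_0)}\ge\frac1{K\lambda}.$$
Also $1-P\le H(w_0)$, and
$$B\ge H(w_0)+e^{-1}\{H(w_0+1/\lambda)-H(w_0)\}.$$
These inequalities prove the bound on $\gamma$.

*Step 2: the prior and the main term.* Put $\eta=\lambda^{-1/2}$. For $\sigma=\lambda+x$ with $|x|\le\eta$, take $a=\sigma(\sigma-y)-\lambda\theta$. Then
$$T(u)=u+x-\frac x\sigma(u-\theta),\qquad p_x:=e^{\sigma^2/2-a}=p\,e^{-\theta x-x^2/2}.$$
We approximate $D(\sigma,a)$ by
$$D_0(x)=\lambda\int e^{\lambda c}G(c)\{\bar\Phi(T(c))-\bar\Phi(c)\}\,dc.$$
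Define
$$F(x)=\lambda\int e^{\lambda c}\{1-G(c)\}\bar\Phi(T(c))\,dc=\mathbb E\min(e^{\sigma Z-a},e^{\lambda M}).$$
Then $D_0(x)=p_x-p-F(x)+F(0)$. Translating $Z$ by $\sigma$ shows that
$$F(x)=p_x\,\mathbb E\chi\Big(\frac\sigma\lambda(Z+y)-y\Big),\qquad F(0)=pB.$$

The argument of $\chi$ has density $(\lambda/\sigma)f\{(\lambda/\sigma)(w+y)-y\}$. Apply Jensen's inequality under $\nu$ to the ratio of this density to $f(w)$. Since $w+y$ has mean zero under $\nu$,
$$\log\frac{F(x)}{p_xB}\ge\log\frac\lambda\sigma-\frac v2\Big(\frac{\lambda^2}{\sigma^2}-1\Big)\ge-\frac{(1-v)x}\lambda-\frac{Kx^2}{\lambda^2}.$$
Put $\Gamma=\gamma F(0)$ and $\theta_1=\theta+(1-v)/(\lambda\gamma)$. By (18), $\theta_1=\theta+O(1)\asymp\lambda$, and
$$F(x)-(1-P)p_x\ge p_xB\Big\{\gamma-\frac{(1-v)x}\lambda-\frac{Kx^2}{\lambda^2}\Big\}\ge\Gamma e^{-\theta_1x-Kx^2}.$$
Since $F(0)-(1-P)p=\Gamma$, we conclude that
$$D_0(x)-P(p_x-p)\le\Gamma\big(1-e^{-\theta_1x-Kx^2}\big). \tag{19}$$

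*Step 3: the approximation error.* For $c\ge c_0$ and $|x|\le\eta$, put
$$E(x,c)=\psi(T(m(c)))-\bar\Phi(T(c)).$$
For $c\le u\le m(c)$, we have $|T(u)-u|\le K\eta c/L$, and the first two $x$-derivatives of $T(u)$ are $O(c/L)$. Also $m(c)-c\le2f(c)$. By (11) and the mean value theorem,
$$|\partial_x^jE(x,c)|\le Kc^4\exp\{-c^2(1-K\eta/L)\}\qquad(j=0,1,2). \tag{20}$$

For $c_0\le c\le2\lambda$, the right side of (20) is at most $t^{o(1)}\bar\Phi(c)^2$. Since $1-G(c)\ge\frac12\min\{1,t\bar\Phi(c)\}$, it is at most
$$t^{-0.81+o(1)}\{1-G(c)\}\bar\Phi(c).$$
For $c>2\lambda$, its integral against $\lambda e^{\lambda c}$ is $O(1)$. On the other hand,
$$F(0)\ge e^{\lambda L}\,\mathbb P(Z\ge L)\,\mathbb P(M\ge L)\ge t^{0.9}.$$
Together with (18), these estimates give
$$\lambda\int_{c_0}^\infty e^{\lambda c}\sup_{|x|\le\eta}|\partial_x^jE(x,c)|\,dc\le t^{-1/2}F(0)=o(\Gamma)\qquad(j=0,1,2). \tag{21}$$

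On $c\ge c_0$, drop the truncation in $D$ and expand $E(x,c)-E(0,c)$ to second order. On $c<c_0$, use (13) for $D$ and Taylor's theorem for $D_0$. By (14), the linear and quadratic coefficients arising from this second range are also $o(\Gamma)$. Hence there is a number $\epsilon$, independent of $x$, such that $|\epsilon|\le1$ and
$$D(\sigma,a)-D_0(x)\le\Gamma(\epsilon x+x^2).$$
Combining this with (19) gives
$$V(\sigma,a)\le\Gamma\big(1-e^{-\theta_1x-Kx^2}+\epsilon x+x^2\big)\qquad(|x|\le\eta). \tag{22}$$
Similarly, (14) and the case $j=0$ of (21) show that, for any $\sigma>0$,
$$V(\sigma,\infty)=-\{p-F(0)\}+Pp+o(\Gamma)\le2\Gamma. \tag{23}$$

*Step 4: verification of (10).* Put $\kappa=\Gamma(\theta_1+\epsilon)/(2\lambda)>0$. For every $\sigma=\lambda+x>0$,
$$\kappa(\sigma^2-\lambda^2)\ge\Gamma(\theta_1+\epsilon)x.$$

Suppose first that $0<|x|\le\eta$. Take $\tilde\sigma=\sigma$, with $a$ as in Step 2. The inequality $e^z\ge1+z+\frac13\min(z^2,|z|)$, applied in (22), gives
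$$V(\sigma,a)\le\Gamma\{(\theta_1+\epsilon)x+(K-\theta_1/6)x^2\}<\kappa(\sigma^2-\lambda^2).$$

If $x>\eta$, take $\tilde\sigma=\sigma$ and $a=\infty$. Then (10) follows from (23), since $\theta_1\eta\to\infty$.

If $x<-\eta$, take $\tilde\sigma=\lambda-\eta$, with the corresponding $a$ from Step 2. By (22), for large $t$,
$$V(\tilde\sigma,a)\le\Gamma\big(3-e^{\sqrt\lambda/K}\big)<-\kappa\lambda^2<\kappa(\sigma^2-\lambda^2),$$
because $\kappa\lambda^2\le K\Gamma\lambda^2$. Lemma 6 completes the proof. $\square$

### 5.5. The optimality theorems

**Theorem 9.** *There are absolute constants $t_0$ and $\lambda_0$ such that every pair $(t,\lambda)$ with $t\ge2$ and $\lambda>0$ is good if $t\ge t_0$ or $\lambda\ge\lambda_0$. For such a pair, any signals with $\sum_i|s_i|^2\le(t-1)\lambda^2$ satisfy*
$$\sup_{\rm rules}\ \min_iP_i\le P_t(\lambda).$$
*Equality holds if and only if their Gram matrix is $\lambda^2Q_t$.*

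*Proof.* Choose $t_0$ so that Lemmas 7 and 8 hold for $t\ge t_0$. Together with Proposition 5, they cover every $\lambda>0$. For $t<t_0$, Proposition 5 covers $\lambda\ge\lambda_0=\sqrt{A\log t_0}$.

For the second assertion, subtract the centroid from the signals. This leaves the identification problem unchanged and makes the total energy $(t-1)\lambda_1^2$, where $\lambda_1\le\lambda$.

If the centred Gram matrix is $\lambda_1^2Q_t$, then the best average success probability is $P_t(\lambda_1)$. This equals $P_t(\lambda)$ only if $\lambda_1=\lambda$, which forces the original centroid to be zero. Otherwise, append $\sqrt{\lambda^2-\lambda_1^2}\,Q_te_i$ to the $i$th centred signal. The new signals satisfy (7) and do not form a regular simplex, so the first assertion gives strict inequality. $\square$

Put $P_0=\Phi(\lambda_0/\sqrt2)<1$.

**Theorem 10.** *Under model (1), suppose that $d^*$ satisfies Kiefer's conditions in $\mathcal D$. Let $d\in\mathcal D$ have $C_d\ne C_{d^*}$.*

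(i) *Let $\delta>0$. If $t\ge t_0$ or $\Pi_\delta(d^*)\ge P_0$, then*
$$\Pi_\delta(d)<\Pi_\delta(d^*)=P_t(\delta\sqrt{r^*}).$$

(ii) *If $t\ge t_0$, then $R_\ell(d)>R_\ell(d^*)$ for every regular loss $\ell$.*

*In both cases, $d^*$ attains its value with the natural rule.*

*Proof.* Put $\lambda=\delta\sqrt{r^*}$. Lemma 3 gives $\Pi_\delta(d^*)=P_t(\lambda)$. Since $P_t(\lambda)\le\Phi(\lambda/\sqrt2)$, the hypothesis of (i) implies that $t\ge t_0$ or $\lambda\ge\lambda_0$.

The configurations $\delta e_u$ lie in $\Theta_\delta$. Their signals have Gram matrix $\delta^2C_d$, which differs from $\lambda^2Q_t$ and has trace at most $(t-1)\lambda^2$. Theorem 9 now gives (i).

For (ii), let $\delta$ attain the maximum in Lemma 3 for $d^*$. Under each of these configurations, a wrong selection costs $\ell(\delta)$. Theorem 9 gives
$$R_\ell(d)>\ell(\delta)\{1-P_t(\lambda)\}=R_\ell(d^*).\qquad\square$$

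## 6. Examples of optimal and efficient designs

### 6.1. Cross-over designs under full interaction

For model (2), Bailey and Druilhet (2014) show that every design has $\operatorname{tr}C_d\le nh^*$, where $h^*$ is the value of their maximin problem for the given $k$ and $t$. This holds with or without period effects. With independent standard normal errors, Theorem 4 therefore gives
$$R_1(d)\ge\rho_{t,1}\sqrt{\frac{t-1}{nh^*}}. \tag{24}$$
Their optimal symmetric designs attain this bound whenever they can be realised with $n$ subjects. For the two exact optimal designs that they display, the values are as follows.

| $k$ | $t$ | $n$ | $h^*$ | $r^*$ | Least worst-case expected regret |
|---|---|---|---|---|---|
| 3 | 4 | 36 | $4/9$ | $16/3$ | $\rho_{4,1}\sqrt{3/16}$ |
| 5 | 3 | 54 | $68/45$ | $204/5$ | $\rho_{3,1}\sqrt{5/204}$ |

No other assignment of sequences to the same number of subjects achieves a smaller value, whatever selection rule is used.

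### 6.2. Efficient designs

Suppose that $C_d\ge r_-Q_t$ in the Loewner ordering, with $r_->0$. The estimate of $Q_t\phi$ has covariance matrix $C_d^+\le Q_t/r_-$. Add independent normal noise to make its covariance exactly $Q_t/r_-$, and select the largest coordinate. Lemma 3 and Theorem 4 give
$$\frac{\rho_{t,1}}{\sqrt{r_d}}\le R_1(d)\le\frac{\rho_{t,1}}{\sqrt{r_-}}.$$
Thus, on the scale of sample size, efficiency for expected regret lies between E-efficiency and trace efficiency.

For $k=6,7$ and $4\le t\le10$, Bailey and Druilhet construct designs with only $t(t-1)$ subjects and report E-efficiencies of at least $0.949$. On those figures, the minimax regret of each of these designs exceeds the bound (24) by less than 3%.

### 6.3. Comments

The proofs use the design only through its information matrix. Theorems 4 and 10 therefore apply equally to balanced incomplete-block designs and Latin squares, within the classes where these satisfy Kiefer's conditions. The natural rule does not use the error variance, so an unknown common scale factor does not affect which design and rule should be chosen.

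The worst case is taken for a given design. Our results do not cover sequential designs, or risks averaged over a random choice of design. Kiefer (1958) shows that the latter distinction matters for tests, and Steiner's counterexample shows that average and maximal error probabilities behave differently here too.

We have not tried to make $t_0$ and $\lambda_0$ small, and the proof would give large values. For $t=2$, the conclusions of Theorem 10 hold without restriction by Lemma 3. For Bechhofer's criterion, the only cases left undecided are therefore those with $3\le t<t_0$ and $\delta\sqrt{r^*}<\lambda_0$. We conjecture that the conclusion holds there as well.

## References

Bahadur, R. R. (1950). On a problem in the theory of $k$ populations. *Ann. Math. Statist.* **21** 362–375.

Bailey, R. A. and Druilhet, P. (2004). Optimality of neighbor-balanced designs for total effects. *Ann. Statist.* **32** 1650–1661.

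Bailey, R. A. and Druilhet, P. (2014). Optimal cross-over designs for full interaction models. *Ann. Statist.* **42** 2282–2300.

Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* **25** 16–39.

Bechhofer, R. E., Hayter, A. J. and Tamhane, A. C. (1991). Designing experiments for selecting the largest normal mean when the variances are known and unequal: Optimal sample size allocation. *J. Statist. Plann. Inference* **28** 271–289.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

Hall, W. J. (1959). The most-economical character of some Bechhofer and Sobel decision rules. *Ann. Math. Statist.* **30** 964–969.

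Joo, J. (2025). Selecting the best arm in one-shot multi-arm RCTs: The asymptotic minimax-regret decision framework for the best-population selection problem. arXiv:2509.03796.

Kiefer, J. (1958). On the nonrandomized optimality and randomized nonoptimality of symmetrical designs. *Ann. Math. Statist.* **29** 675–699.

Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* (J. N. Srivastava, ed.) 333–353. North-Holland, Amsterdam.

Kong, X., Yuan, M. and Zheng, W. (2021). Approximate and exact designs for total effects. *Ann. Statist.* **49** 1594–1625.

Kushner, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. *Ann. Statist.* **25** 2328–2344.

Manski, C. F. and Tetenov, A. (2015). Clinical trial design enabling ε-optimal treatment rules. arXiv:1509.07913.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, revised version.

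Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Somerville, P. N. (1954). Some problems of optimum sampling. *Biometrika* **41** 420–429.

Steiner, M. (1994). The strong simplex conjecture is false. *IEEE Trans. Inform. Theory* **40** 721–731.
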